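\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bu{\boldsymbol u} \def\bv{\boldsymbol v} \def\bw{\boldsymbol w}
\def\bsf{\boldsymbol f} \def\bg{\boldsymbol g} \def\bh{\boldsymbol h}
\def\bz{\boldsymbol z} \def\bxi{\boldsymbol\xi}
\def\tu{\widetilde{\boldsymbol u}} \def\oh{\overline{\boldsymbol h}}
\def\Om{\Omega} \def\La{\Lambda} \def\na{\nabla} \def\eps{\varepsilon}
\def\sd{\mathbin{\triangle}} \def\TV{\mathrm{TV}} \def\cp{\mathrm{cap}}
\def\EE{\mathbb E} \def\PP{\mathbb P} \def\Z{\mathbb Z}
\def\mE{\mathcal E} \def\mJ{\mathcal J} \def\mF{\mathcal F}
\def\mA{\mathcal A} \def\mD{\mathcal D} \def\mK{\mathcal K}

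\begin{document}
\begin{frontmatter}
\title{Total Variation Interpolation of Sparse Random Samples\\ Is Asymptotically TV-$L_1$ Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Total variation (TV) minimization is a standard way to fill in missing pixels, but its known guarantees under random sampling are upper bounds over a whole class of images. This paper describes what the method computes for each image. We consider the anisotropic TV on a grid of $n=N^d$ pixels, $d\ge2$, with bounded data observed at $m=\rho n$ uniformly random pixels. For $C\ln n\le m\le cn/(\ln n)^{2d}$, we prove that with high probability every interpolant of minimal TV, once its spikes are removed, nearly minimizes a deterministic TV-$L_1$ denoising energy with fidelity parameter $2d\rho$. For noise-free samples of a bounded $BV$ function, this bounds the error from above and below by TV-$L_1$ errors, with a remainder of the optimal order $m^{-1/d}$ up to logarithms. It also identifies the sampling threshold of the function, including its constant. For independent nondegenerate noise with median zero, exact interpolation is shown to be consistent when $N^{-1}\ll\rho\ll(\ln n)^{-2d}$. If $\rho\asymp N^{-1/2}$ and a source condition holds, it attains the minimax rate on the missing pixels up to logarithms. A weaker noise-free version of the equivalence is proved for the isotropic TV and other local regularizers comparable to TV.
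\end{abstract}

\begin{keyword}
Total variation \sep data completion \sep TV-$L_1$ model \sep sampling threshold \sep benign overfitting \sep uniform law of large numbers
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{S1}

Filling in missing entries by minimizing the total variation (TV) is a basic tool of image processing \cite{ChanShen}. The data are modeled as
\begin{equation}\label{data}
\bg[k]=\bsf[k]+\boldsymbol\zeta[k],\qquad k\in\Om=\{0,\dots,N-1\}^d,
\end{equation}
where $\bsf$ is the true image, $\boldsymbol\zeta$ is noise, and $\bg$ is known only on a subset $\La\subseteq\Om$. The image is restored by solving
\begin{equation}\label{TVmin}
\min_{\bu}\|\na\bu\|_1\quad\text{subject to}\quad\frac1{|\La|}\sum_{k\in\La}|\bu[k]-\bg[k]|^2\le\eta^2,
\end{equation}
with the anisotropic TV seminorm
\[
\|\na\bu\|_1=\sum_{j=1}^d\sum_{k,\,k+e_j\in\Om}|\bu[k+e_j]-\bu[k]|.
\]
The solution need not be unique, and $\bu^\La$ denotes any one of them. Arrays are written in bold, and functions on the unit cube in plain type.

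Our random setting is as follows. Let $d,N\ge2$ and $n=N^d$. The set $\La$ is uniformly distributed over the $m$-subsets of $\Om$, and $\rho=m/n$. The entries of $\bg$ lie in $[0,M]$ and are independent of each other and of $\La$. In particular, $\bg$ may be any fixed array. We assume that either $\eta=0$, or $\eta^2$ is smaller than the empirical variance of $\bg$ on $\La$. For other values of $\eta$ the solutions are constant.

Our aim is to describe $\bu^\La$ for every image. A minimizer can avoid following an isolated sample by forming a spike of one pixel, at the cost of $2d$ times its height. This suggests that interpolation ($\eta=0$) of a fixed $\bg$ acts like the TV-$L_1$ denoising model \cite{CE} applied to the \emph{complete} data,
\begin{equation}\label{TVL1}
\min_{\bv}\ \|\na\bv\|_1+2d\rho\,\|\bv-\bg\|_1 .
\end{equation}
Our main result, Theorem \ref{main}, proves this with explicit error terms for $C\ln n\le m\le cn/(\ln n)^{2d}$. For random $\bg$ the fidelity term is replaced by its expectation, and for $\eta>0$ the absolute value is replaced by a Huber function. No regularity of $\bg$ is needed.

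When $\bsf$ consists of the cell averages of a bounded $BV$ function $f$, we deduce the following, each with probability at least $1-1/n$. Put $\lambda=2dm/N^{d-1}$, and let $f_\nu$ minimize $\TV(w)+\nu\|w-f\|_{L_1}$.
\begin{enumerate}
\item For noise-free interpolation with $m\ge C\ln n$, and all $\theta\in(0,1)$,
\begin{equation}\label{goal}
\|f_{(1+\theta)\lambda}-f\|_{L_1}-\frac{\eps_f}\theta\ \le\ \|u^\La-f\|_{L_1}\ \le\ \|f_{(1-\theta)\lambda}-f\|_{L_1}+\frac{\eps_f}\theta .
\end{equation}
Here $u^\La$ is the piecewise constant extension of $\bu^\La$, and $\eps_f=C\,\TV(f)\,m^{-1/d}(\ln n)^{2d}$. The power $m^{-1/d}$ cannot be improved.
\item Let $\lambda^*(f)\in[0,\infty]$ be the parameter beyond which TV-$L_1$ denoising leaves $f$ unchanged. Then $m=\lambda^*(f)N^{d-1}/(2d)$ is the sampling threshold. A constant factor below it, the error stays bounded away from zero. A constant factor above it, the error of noise-free interpolation is $O(\eps_f)$.
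\item Under the noise condition \eqref{growth}, exact interpolation of noisy samples is consistent when $N^{-1}\ll\rho\ll(\ln n)^{-2d}$. If also $\rho\asymp N^{-1/2}$ and the source condition \eqref{source} holds, the mean square error on the missing pixels is $O(m^{-1/d}(\ln n)^{3/2})$.
\end{enumerate}

Much of the literature on TV recovery concerns compressed sensing, e.g.\ \cite{NW}, and uses properties of the sensing matrix that fail for point samples. The closest work is that of Cai, Choi and Wei \cite{CCW}, who studied \eqref{TVmin} by the covering number method of \cite{CSY}; see also \cite{CCY}. For two dimensional $BV$ images, with $\eta$ at least the noise level, they bound the mean square error by $C(N/m)^{1/2}(\ln N)^{3/2}+\frac{16}3\eta^2$. The rate $m^{-1/d}$ is minimax for $BV$ regression up to logarithms, and tuned TV denoising attains it \cite{HR,SWT,HGT}. Hu, Green and Tibshirani \cite{HGT} also point out that spikes make the continuum problem with point samples degenerate. Calder, Slep\v cev and Thorpe \cite{CST} found the order of the label rate at which spikes take over in Laplacian learning. The creation of a lower order term by small Dirichlet sets is the ``strange term'' of homogenization \cite{CM}, which has been studied for the area functional \cite{CDLP} and for periodically pinned lattices \cite{Sig}. Interpolation of noise by spikes is known to be harmless for suitably designed kernel methods \cite{BRT,HHLS}.

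The present analysis differs from these works in that it compares the random problem with one deterministic problem, for each image and at finite $N$. A law of large numbers over a whole TV ball cannot do this, since the ball contains the spikes, and they carry energy of leading order. We remove them by the area filter of \cite{Vin} and account for their energy exactly. The remaining level sets satisfy density estimates like those of minimal surfaces \cite{Mag}. For such sets a much sharper uniform law holds, which we prove by dyadic coarse graining in the spirit of \cite{AKT,FFS}.

Section \ref{S2} contains the main theorem. Section \ref{S3} applies it to noise-free arrays and gives a weaker version for other regularizers. Section \ref{S4} treats $BV$ functions, with and without noise. The longer proofs are collected in Section \ref{S5}, and Section \ref{S6} lists some open questions.

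\section{Deterministic equivalent of TV minimization}\label{S2}

In this section we make \eqref{TVL1} precise. We view $\Om$ as the nearest neighbor graph, and components are taken in this graph. Distances are measured in the maximum norm, and $B_r(k)$ is the set of points of $\Om$ within distance $r$ of $k$. For $S\subseteq\Om$, let $\partial S$ be the set of edges with exactly one endpoint in $S$. Put $P(S)=|\partial S|$ and $\bh(S)=\sum_{k\in S}\bh[k]$. We have
\[
\partial(S\sd T)=\partial S\sd\partial T,\qquad \|\na\bu\|_1=\int_{\mathbb R}P(\{\bu>t\})\,dt .
\]
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$. Three such constants, $C_1$, $C_0$ and $c_0$, are fixed in this order in Section \ref{S5}, and $c_0$ may be decreased when needed. We set
\[
\ell=\ln n,\qquad \gamma=\rho\ell^{2d}+(\ell/m)^{1/d},\qquad \delta=\rho^{1-1/d}\ell^{3/2},\qquad a=\lceil C_0\ell^2\rceil,\qquad L=\lceil(\ell/\rho)^{1/d}\rceil .
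\]
In this section we assume $\gamma\le c_0$. Then
\begin{equation}\label{scales}
2a\le L\le2\gamma N,\qquad \rho(2a)^d\le C\gamma<1,\qquad \ell\le\rho L^d\le2^d\ell,\qquad \ell^2L^{1-d}\le\delta\le\gamma^{1/2}.
\end{equation}

Let $\psi_0(s)=2d|s|$, and for $\tau>0$ let $\psi_\tau(s)=\min_r\{2d|s-r|+r^2/(2\tau)\}$ be the Huber function. The deterministic energy is
\begin{equation}\label{energy}
\mE_\tau(\bv)=\|\na\bv\|_1+\rho\sum_{k\in\Om}\Psi_{\tau,k}(\bv[k]),\qquad \Psi_{\tau,k}(s)=\EE\,\psi_\tau(s-\bg[k]).
\end{equation}
For fixed $\bg$ and $\tau=0$, this is the energy in \eqref{TVL1}. With primes denoting right derivatives, define
\[
\bh_{\tau,t}[k]=1_\La(k)\,\psi_\tau'(t-\bg[k]),\qquad \oh_{\tau,t}[k]=\rho\,\Psi_{\tau,k}'(t),
\]
so that $|\bh_{\tau,t}|\le2d\,1_\La$ and $|\oh_{\tau,t}|\le2d\rho$. We first reduce both problems to problems for sets. The passage to level sets is standard \cite{Cha,CE}.

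\begin{lemma}\label{level}
Let $\bu^\La$ solve \eqref{TVmin}. There is $\tau\ge0$, with $\tau=0$ if $\eta=0$, such that the following holds for every minimizer $\bv$ of $\mE_\tau$. Both $\bu^\La$ and $\bv$ take values in $[0,M]$. For every $t$, the set $\{\bu^\La>t\}$ minimizes $P(S)+\bh_{\tau,t}(S)$, and $\{\bv>t\}$ minimizes $P(S)+\oh_{\tau,t}(S)$.
\end{lemma}

\begin{proof}
If $\eta>0$, Slater's condition provides a Lagrange multiplier. It is nonzero because no constant array is feasible. Thus $\bu^\La$ minimizes $\|\na\bw\|_1+\frac1{2\tau}\sum_{k\in\La}|\bw[k]-\bg[k]|^2$ for some $\tau>0$. For $\eta=0$ we take $\tau=0$ and read the penalty as a constraint. This energy is at least
\[
\|\na\bw\|_1+\sum_{k\in\La}\psi_\tau(\bw[k]-\bg[k]).
\]
Moving one entry by $s$ increases the TV by at most $2d|s|$. By the definition of $\psi_\tau$, the two energies therefore have the same minimum, and $\bu^\La$ also minimizes the second.

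Hence each of $\bu^\La$ and $\bv$ is a minimizer $\bw$ of an energy $\|\na\bw\|_1+\sum_k\varphi_k(\bw[k])$ with finite convex $\varphi_k$. Truncation to $[0,M]$ increases no term. Suppose that some entry lies outside $[0,M]$. If such an entry has $\varphi_k\not\equiv0$, truncation strictly decreases its fidelity term. Otherwise some edge joins an entry outside $[0,M]$ to one inside, and its term strictly decreases. So $\bw\in[0,M]^\Om$.

By optimality there is a subgradient $\bxi$ of the TV at $\bw$ with $-\bxi[k]\in\partial\varphi_k(\bw[k])$. We have $\bxi(S)\le P(S)$ for all $S$, with equality for $S=\{\bw>t\}$ by the coarea formula. By convexity, $\bxi[k]+\varphi_k'(t)$ is nonpositive on $\{\bw>t\}$ and nonnegative elsewhere. Hence $\{\bw>t\}$ minimizes $P(S)+\sum_{k\in S}\varphi_k'(t)$.
\end{proof}

Next we define the filter that removes the spikes.

\begin{definition}
Let $O(E)$ be the union of the components of $E$ with more than $a$ points, and let $\mA(E)=\Om\setminus O(\Om\setminus O(E))$. The map $\mA$ is increasing and fixes $\emptyset$ and $\Om$. So each array $\bu$ determines an array $\tu$ by $\{\tu>t\}=\mA(\{\bu>t\})$.
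\end{definition}

\begin{lemma}\label{filter}
Let $S=\mA(E)$ and $W=E\sd S$. Every component of $S$ or of $\Om\setminus S$ has more than $a$ points, every component of $W$ has at most $a$ points, and
\begin{equation}\label{split}
P(E)=P(S)+P(W).
\end{equation}
Consequently $\|\na\tu\|_1\le\|\na\bu\|_1$ and $\|\bu-\tu\|_1\le a\|\na\bu\|_1$.
\end{lemma}

\begin{proof}
The components of $\Om\setminus S$ are large by construction. Each small component of $\Om\setminus O(E)$ is adjacent to $O(E)$, so every component of $S$ contains a component of $O(E)$.

Both steps of $\mA$ flip whole components of one phase. So if $k\in S$ and $k'\notin S$ are adjacent, then $k\in E$ and $k'\notin E$. Thus $\partial S\subseteq\partial E$, which gives \eqref{split}, and no edge of $\partial S$ has an endpoint in $W$. A component of $W$ therefore lies either in $E\setminus S\subseteq E\setminus O(E)$ or in $S\setminus E\subseteq S\setminus O(E)$. In the first case it lies in a small component of $E$, and in the second in a small component of $\Om\setminus O(E)$. Finally $|W|\le aP(W)$, and the last claims follow by integrating over the levels.
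\end{proof}

The filtered level sets will belong to the following class, which serves as our hypothesis space.

\begin{definition}
A set $S\subseteq\Om$ is \emph{regular} if every component of $S$ or of $\Om\setminus S$ has more than $a$ points, and $P(S)\le P(S\sd A)+C_1\ell$ whenever $A$ is contained in some $B_L(k)$. A sample is \emph{exceptional} if it is within distance $a$ of another sample or of $\Z^d\setminus\Om$. The set of exceptional samples is denoted by $\La^*$.
\end{definition}

The uniform law of large numbers for this class is proved in Section \ref{PfULLN}.

\begin{proposition}\label{ULLN}
Assume $\gamma\le c_0$. With probability at least $1-1/n$, we have
\begin{equation}\label{local}
2d\max\{|\La\cap B_L(k)|,\ \rho|B_L(k)|\}\le C_1\ell\qquad\text{for all }k\in\Om,
\end{equation}
and, for all $\tau\ge0$, all $t$ and all regular sets $S,G$, with $\bz=\bh_{\tau,t}-\oh_{\tau,t}$,
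\begin{equation}\label{uniform}
|\bz(S)-\bz(G)|+\bigl|\{k\in\La^*:\operatorname{dist}(k,S\sd G)\le a\}\bigr|\le C\delta\bigl(P(S)+P(G)\bigr)+C\gamma\rho\,|S\sd G| .
\end{equation}
\end{proposition}

We can now state the main result. It says that the filtered solution minimizes $\mE_\tau$ up to a relative error $O(\delta)$ in the TV term and an error $O(\gamma\rho)$ in the fidelity parameter.

\begin{theorem}\label{main}
Assume $\gamma\le c_0$. With probability at least $1-1/n$, the following holds for every $\eta$ allowed in Section \ref{S1} and every solution $\bu=\bu^\La$ of \eqref{TVmin}. The arrays $\bu$ and $\tu$ differ at no more than $C\gamma^2n$ points of $\Om\setminus\La$. Moreover, with $\tau$ from Lemma \ref{level}, every minimizer $\bv$ of $\mE_\tau$ satisfies
\begin{equation}\label{mainineq}
\mE_\tau(\tu)-\mE_\tau(\bv)\le C\delta\bigl(\|\na\tu\|_1+\|\na\bv\|_1\bigr)+C\gamma\rho\,\|\tu-\bv\|_1 .
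\end{equation}
\end{theorem}

\begin{proof}
We work on the event of Proposition \ref{ULLN}. Fix $t$ and drop the subscripts of $\bh$ and $\oh$. Put
\[
E=\{\bu>t\},\qquad S=\mA(E),\qquad W=E\sd S,\qquad G=\{\bv>t\}.
\]
By Lemma \ref{level}, for every $A\subseteq\Om$,
\begin{equation}\label{quasi}
P(E)\le P(E\sd A)+2d|\La\cap A|,\qquad P(G)\le P(G\sd A)+2d\rho|A| .
\end{equation}

We first check that $S$ and $G$ are regular. Since $P(E\sd A)\le P(S\sd A)+P(W)$, \eqref{split} and \eqref{quasi} give $P(S)\le P(S\sd A)+2d|\La\cap A|$. So $S$ is regular by \eqref{local} and Lemma \ref{filter}. A component $D$ of $G$ or of its complement with $|D|\le a$ would satisfy $1\le P(D)\le2d\rho a<1$ by \eqref{quasi}. So there is none, and $G$ is regular by \eqref{local} and \eqref{quasi}.

Next let $D$ be a component of $W$. Then $P(E\sd D)\le P(S)+P(W\setminus D)=P(E)-P(D)$, so \eqref{quasi} gives $P(D)\le2d|\La\cap D|$. In particular $D$ contains a sample. Suppose it contains a sample $k\notin\La^*$. As $|D|\le a$, it contains no other sample, so $P(D)\le2d$. It also avoids the boundary of $\Om$, so each coordinate line meeting $D$ carries at least two edges of $\partial D$. Since $d\ge2$, this forces
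\begin{equation}\label{spike}
D=\{k\},\qquad P(D)=2d .
\end{equation}
Thus, for every $t$, all points of $W\setminus\La$ are within distance $a$ of $\La^*$. Applying \eqref{uniform} to the regular sets $\Om$ and $\emptyset$ gives $|\La^*|\le C\gamma\rho n$. So there are at most $Ca^d\gamma\rho n\le C\gamma^2n$ such points. This proves the first claim.

Finally we compare energies by copying the spikes of $E$ onto $G$. Let $H(T)=P(T)+\bh(T)$. Let $W'$ be the union of the components of $W$ that miss $S\sd G$, and let $W''=W\setminus W'$. As $S$ and $G$ agree on $W'$,
\[
\bh(G\sd W')-\bh(G)=\bh(S\sd W')-\bh(S)=:\beta .
\]
By \eqref{split} and the minimality of $E$,
\[
H(S)+P(W')+\beta+P(W'')-2d|\La\cap W''|\ \le\ H(E)\ \le\ H(G\sd W')\ \le\ H(G)+P(W')+\beta .
\]
By \eqref{spike}, $P(W'')$ cancels the contribution of the nonexceptional samples. Hence
\[
H(S)-H(G)\le2d|\La^*\cap W''| .
\]
All points of $W''$ are within distance $a$ of $S\sd G$. So \eqref{uniform} yields
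\[
\bigl(P(S)+\oh(S)\bigr)-\bigl(P(G)+\oh(G)\bigr)\le C\delta\bigl(P(S)+P(G)\bigr)+C\gamma\rho|S\sd G| .
\]
Integration over $t\in[0,M]$ gives \eqref{mainineq}.
\end{proof}

\section{Application to noise-free data completion}\label{S3}

In this section $\bg=\bsf$ is fixed and $\eta=0$, so that $\mE_0(\bv)=\|\na\bv\|_1+2d\rho\|\bv-\bsf\|_1$. Let $\bsf_\nu$ be any minimizer of $\|\na\bv\|_1+\nu\|\bv-\bsf\|_1$. The next theorem needs no upper bound on $\rho$.

\begin{theorem}\label{disc}
Assume $m\ge C\ell$. Put $\mu=2d\rho$ and $\eps_{\bsf}=C\rho^{-1/d}\ell^{2d}\|\na\bsf\|_1$. With probability at least $1-1/n$, for every solution $\bu^\La$ there is an array $\bw$ with
\begin{equation}\label{near}
\|\bw-\bu^\La\|_1\le\eps_{\bsf},\qquad \mE_0(\bw)\le\min\mE_0+\mu\eps_{\bsf}.
\end{equation}
On the same event, for all $\theta\in(0,1)$,
\begin{equation}\label{two}
\|\bsf_{(1+\theta)\mu}-\bsf\|_1-\frac{2\eps_{\bsf}}\theta\le\|\bu^\La-\bsf\|_1\le\|\bsf_{(1-\theta)\mu}-\bsf\|_1+\frac{2\eps_{\bsf}}\theta .
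\end{equation}
\end{theorem}

\begin{proof}
Write $\bu=\bu^\La$, $V=\|\na\bsf\|_1\ge\|\na\bu\|_1$ and $\kappa=\min\mE_0$. Comparing with $\bsf$, and with its mean through the Poincar\'e inequality, we get $\kappa\le V\min\{1,C\rho N\}$.

Suppose $\gamma\le c_0$, and take $\bw=\tu$. Lemma \ref{filter} gives the first part of \eqref{near}. Since $\mu\|\tu-\bv\|_1\le\mE_0(\tu)+\kappa$, Theorem \ref{main} gives $\mE_0(\tu)-\kappa\le C\delta V+C\gamma(\mE_0(\tu)+\kappa)$. For small $c_0$ it follows that
\[
\mE_0(\tu)-\kappa\le C\delta V+C\gamma\kappa\le C\rho V\bigl(\rho^{-1/d}\ell^{3/2}+\ell^{2d}+(\ell/\rho)^{1/d}\bigr)\le\mu\eps_{\bsf}.
\]

Suppose $\gamma>c_0$. As $m\ge C\ell$, we have $\rho\ell^{2d}>c_0/2$. Order $\Om$ along a Hamiltonian path and let $s=\lceil2\ell/\rho\rceil\le n$. With probability at least $1-n(1-\rho)^s\ge1-1/n$, any $s$ consecutive points contain a sample. Summing differences along the path gives
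\[
\|\bu-\bsf\|_1\le2s\|\na(\bu-\bsf)\|_1\le4sV .
\]
Hence $\mE_0(\bu)\le C\ell V\le C\rho^{1-1/d}\ell^{2d-1}V$, and \eqref{near} holds with $\bw=\bu$.

For \eqref{two}, add the inequality $\mE_0(\bw)\le\mE_0(\bsf_\nu)+\mu\eps_{\bsf}$ to the inequality expressing that $\bsf_\nu$ does at least as well as $\bw$ at parameter $\nu$. This gives
\begin{equation}\label{exchange}
(\mu-\nu)\bigl(\|\bw-\bsf\|_1-\|\bsf_\nu-\bsf\|_1\bigr)\le\mu\eps_{\bsf}.
\end{equation}
Now take $\nu=(1\pm\theta)\mu$.
\end{proof}

The constant $2d$ is the capacity of one pixel. In this form the equivalence extends, with a larger remainder, to regularizers that have no coarea formula. Let $\mJ=\sum_{k\in\Om}\mJ_k$, where the $\mJ_k$ are deterministic seminorms such that, for some $K\in\mathbb N$ and all $\bw$,
\begin{equation}\label{general}
\mJ_k(\bw)\le K\max_{i,j\in B_K(k)}|\bw[i]-\bw[j]|,\qquad \|\na\bw\|_1\le K\mJ(\bw).
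\end{equation}
This includes the isotropic TV, and the $\ell_1$ norm of the one-level piecewise linear high-pass framelet coefficients with reflective boundary conditions. It also includes the nonlocal TV with a bounded window and fixed bounded weights that are bounded below on nearest neighbors. With $b=\lfloor\rho^{-1/(2d)}\rfloor$, define
\[
\cp[k]=\min\{\mJ(\bw):\bw[k]=1,\ \bw=0\text{ off }B_b(k)\},\qquad
\mF(\bw)=\mJ(\bw)+\rho\sum_{k\in\Om}\cp[k]\,|\bw[k]-\bsf[k]| .
\]

\begin{theorem}\label{univ}
Assume \eqref{general} and $N^\beta\le m\le N^{d-\beta}$ for some $\beta>0$. For each $\La$, let $\bu^\La$ minimize $\mJ$ subject to $\bu=\bsf$ on $\La$. If $N\ge N_0$, there are arrays $\bw^\La$ such that
\[
\EE\Bigl[\mF(\bw^\La)-\min\mF+\rho\|\bw^\La-\bu^\La\|_1\Bigr]\le C\mJ(\bsf)/\ell .
\]
Here $C$ and $N_0$ depend only on $d$, $K$ and $\beta$.
\end{theorem}

The proof is given in Section \ref{PfUniv}.

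\section{Application to $BV$ function approximation}\label{S4}

We now pass to the function underlying the data. Let $U=[0,1)^d$ and $\TV(w)=\sum_j|\partial_jw|((0,1)^d)$. Let $f\in BV(U)$ take values in $[0,M]$, and let $\bsf[k]$ be its average over $N^{-1}(k+U)$. The piecewise constant extension of an array $\bw$ has total variation $N^{1-d}\|\na\bw\|_1$. We denote the extensions of $\bu^\La$, $\tu$ and $\bv$ by $u^\La$, $\widetilde u$ and $v$. Cell averaging increases neither $\TV$ nor the $L_1$ norm, and it moves $w$ by at most $\TV(w)/N$ in $L_1$. Put
\[
\lambda=\frac{2dm}{N^{d-1}},\qquad \mK(\nu)=\min_w\bigl\{\TV(w)+\nu\|w-f\|_{L_1}\bigr\},\qquad
\lambda^*(f)=\sup_{w\ne f}\frac{\TV(f)-\TV(w)}{\|w-f\|_{L_1}},
\]
and let $f_\nu$ be any minimizer in $\mK(\nu)$.

\begin{theorem}\label{cont}
Assume $m\ge C\ell$, and put $\eps_f=C\,\TV(f)m^{-1/d}\ell^{2d}$. Each of the following holds with probability at least $1-1/n$, for all solutions of \eqref{TVmin}.
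\begin{enumerate}
\item If $\bg=\bsf$ and $\eta=0$, then \eqref{goal} holds for all $\theta\in(0,1)$.
\item If in addition $\lambda>\lambda^*(f)$, then $\|u^\La-f\|_{L_1}\le\eps_f\,\lambda/(\lambda-\lambda^*(f))$.
\item If $\lambda\le\lambda_0<\lambda^*(f)$ and $N\ge N_0$, then $\|u^\La-f\|_{L_1}\ge c'$, for any $\bg$ and $\eta$ allowed in Section \ref{S1}. Here $c'>0$ and $N_0$ depend only on $d$, $f$, $M$ and $\lambda_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $w$ be the extension of the array in \eqref{near}. Cell averaging shows that $N^{1-d}\min\mE_0\le\mK(\lambda)$, and that $\eps_{\bsf}/n+\TV(f)/N\le\eps_f/2$. Hence
\[
\|w-u^\La\|_{L_1}\le\eps_f/2,\qquad \TV(w)+\lambda\|w-f\|_{L_1}\le\mK(\lambda)+\lambda\eps_f/2 .
\]
Part 1 follows as in \eqref{exchange}. Part 2 follows from $\mK(\lambda)\le\TV(f)\le\TV(w)+\lambda^*(f)\|w-f\|_{L_1}$.

For part 3, choose $w_0$ with $\TV(w_0)+\lambda_0\|w_0-f\|_{L_1}<\TV(f)$. Since $\rho\le\lambda_0/N$, we have $\gamma\le c_0$ for large $N$. Also $\delta\to0$ and $\gamma\lambda=\lambda\rho\ell^{2d}+2d\rho^{1-1/d}\ell^{1/d}\to0$, uniformly in $m$. Comparison with $\bg1_\La$ and with $0$, respectively, bounds $\|\na\bu^\La\|_1$ and $\|\na\bv\|_1$ by $2dmM$. So the right side of \eqref{mainineq} is $o(N^{d-1})$. Since $\mE_\tau(\bv)$ is at most the energy of the cell averages of $w_0$, and $\psi_\tau$ is $2d$-Lipschitz, we obtain
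\[
\TV(\widetilde u)\le\TV(w_0)+\lambda_0\|\widetilde u-w_0\|_{L_1}+o(1).
\]
By lower semicontinuity of $\TV$, for large $N$ this keeps $\widetilde u$ outside a fixed $L_1$ ball around $f$. Finally $\|\widetilde u-u^\La\|_{L_1}\le2daM\rho\to0$ by Lemma \ref{filter}.
\end{proof}

\begin{example}\label{shapes}
We evaluate these bounds for two shapes centered in $U$. For an interval $I$ of length $\omega$ centered in $[0,1)$, let $\xi_I$ equal $2/\omega$ on $I$ and $-2/(1-\omega)$ elsewhere. Then $\int\xi_I1_I=2$, and $\int\xi_Iw$ is at most the variation of $w$. Place $\xi_I$ on each coordinate line that meets the shape in a chord $I$, and sum over the $d$ directions. The resulting function $\xi$ satisfies $\int\xi f=\TV(f)$ and $\int\xi w\le\TV(w)$.

Let $f$ be the indicator of a cube of side $s\le1/2$. Then $|\xi|\le2d/s$, so $\lambda^*(f)\le2d/s$, and $w=0$ gives equality. For $\nu<\lambda^*(f)$ we have
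\[
\TV(w)+\nu\|w-f\|_{L_1}\ge\bigl(1-\nu/\lambda^*(f)\bigr)\TV(w)+\nu s^d .
\]
So $f_\nu$ is constant, and hence zero. Let $m/N^{d-1}\to\kappa>0$. The error of noise-free interpolation then tends in probability to $s^d$, the whole volume of the cube, if $\kappa<1/s$. It is $O(m^{-1/d}\ell^{2d})$ if $\kappa>1/s$.

Now let $d=2$, and let $f$ be the indicator of a disk of radius $r\le1/4$. Put
\[
\omega(y)=2\sqrt{r^2-y^2},\qquad \Gamma(\nu)=2\int_{-r}^r(2-\nu\omega(y))_+\,dy\sim\frac4{3r\nu^2}\quad(\nu\to\infty).
\]
Cutting off the four caps made of chords shorter than $2/\nu$ shows that $\TV(f)-\mK(\nu)\ge\Gamma(\nu)$ for large $\nu$. Conversely, multiply each $\xi_I$ by $\min\{1,\nu'\omega/2\}$, where $\nu'=\nu-2/r>0$. One of the two chords through each point of the disk is longer than $r$. So the modified $\xi$ is bounded by $\nu$ in the disk, and by $8\le\nu$ outside it. Therefore $\mK(\nu)\ge\int\xi f=\TV(f)-\Gamma(\nu')$.

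Since $\|f_\nu-f\|_{L_1}$ is a supergradient of the concave function $\mK$, it is asymptotic to $8/(3r\nu^3)$. Hence, if $m/N\to\infty$ and $m\le N^{6/5}\ell^{-2}$, then \eqref{goal} gives, with probability at least $1-1/n$,
\[
\|u^\La-f\|_{L_1}=\frac{1+o(1)}{24r}\Bigl(\frac Nm\Bigr)^3 .
\]
This also bounds the squared $L_2$ error, for which the estimate of \cite{CCW} has exponent $1/2$ in place of $3$.
\end{example}

We turn to noisy data. Assume that, for some $p>0$,
\begin{equation}\label{growth}
\EE|s-\bg[k]|-\EE|\bsf[k]-\bg[k]|\ge p\,(s-\bsf[k])^2\qquad\text{for all }s\in[0,M],\ k\in\Om .
\end{equation}
The left side has right derivative $2\PP\{\bg[k]\le s\}-1$. So \eqref{growth} holds if $\bg$ is obtained by adding i.i.d.\ noise with median zero and a density bounded below near zero, such as Gaussian or Cauchy noise, and clipping to $[0,M]$. It also holds for impulse noise that leaves each entry intact with a fixed probability above $1/2$. We will also use the source condition of \cite{BO}, in the form
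\begin{equation}\label{source}
\TV(w)\ge\TV(f)-C_f\|w-f\|_{L_2}\qquad\text{for all }w\in BV(U)\cap L_2(U).
\end{equation}
It holds whenever $\lambda^*(f)<\infty$. It holds for the disk as well, since the function $\xi$ of Example \ref{shapes} is in $L_2$.

\begin{theorem}\label{noise}
Assume $\gamma\le c_0$, \eqref{growth} and $\eta=0$. With probability at least $1-1/n$, every solution of \eqref{TVmin} satisfies
\begin{equation}\label{noiserate}
\frac1n\sum_{k\notin\La}|\bu^\La[k]-\bsf[k]|^2\le C'\Bigl(\Bigl(\frac{N^{d-1}}m\Bigr)^{\alpha}+m^{-1/d}\ell^{3/2}+\rho^2\ell^{4d}\Bigr)
\end{equation}
with $\alpha=1$, where $C'$ depends only on $d$, $M$, $p$ and a bound on $\TV(f)$. Under \eqref{source} it holds with $\alpha=2$, and $C'$ then also depends on $C_f$.
\end{theorem}

\begin{proof}
Put $T=\TV(f)$, $x^2=\|\tu-\bsf\|_2^2/n$ and $y^2=\|\bv-\bsf\|_2^2/n$. From $\mE_0(\bv)\le\mE_0(\bsf)$, \eqref{growth} and \eqref{mainineq}, after division by $N^{d-1}$,
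\begin{align*}
\TV(v)+\lambda py^2&\le T,\\
(1-C\delta)\TV(\widetilde u)+\lambda px^2&\le(1+C\delta)T+C\gamma\lambda(x+y).
\end{align*}
We may assume $C\delta\le1/2$. Dropping the TV terms and using Young's inequality gives $x^2\le C'(\lambda^{-1}+\gamma^2)$.

The extension of $\bsf$ is within $e=(MT/N)^{1/2}$ of $f$ in $L_2$. So under \eqref{source} the two inequalities imply
\[
\lambda py^2\le C_f(y+e),\qquad \lambda px^2\le2C\delta T+C_f(x+e)+C\gamma\lambda(x+y),
\]
and hence $x^2\le C'(\lambda^{-2}+N^{-1}+\delta/\lambda+\gamma^2)$.

By the first claim of Theorem \ref{main}, the left side of \eqref{noiserate} is at most $x^2+CM^2\gamma^2$. It remains to note that $\delta/\lambda=m^{-1/d}\ell^{3/2}/(2d)$, $N^{-1}\le m^{-1/d}$ and $\gamma^2\le2\rho^2\ell^{4d}+2(\ell/m)^{1/d}$.
\end{proof}

\begin{remark}
The sampled pixels add at most $\rho M^2$ to the left side of \eqref{noiserate}. So the mean square error over all of $\Om$ tends to zero when $N^{-1}\ll\rho\ll\ell^{-2d}$, although the noise level is fixed and the noise is interpolated. For $\alpha=2$ and $\rho\asymp N^{-1/2}$, the middle term in \eqref{noiserate} dominates.
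\end{remark}

We close this section by showing that the power $m^{-1/d}$ in Theorems \ref{cont} and \ref{noise} is optimal. The argument is the usual one for edge estimation \cite{KT}.

\begin{example}
Let $\rho\le4^{-d}$, $b=\lfloor\rho^{-1/d}/4\rfloor$ and $q=\lfloor N/(4b)\rfloor$, so that $N/8\le qb\le N/4$. Consider the blocks $bi+\{0,\dots,b-1\}^d$ with $i\in\{0,\dots,2q-1\}^d$. Choose $\sigma$ such that at least $q^{d-1}/d$ of them have $\min_ji_j\ge q$ and $\sum_ji_j=\sigma$, and call these blocks optional. Let $\bsf$ be the indicator of all blocks with $\min_ji_j<q$ or $\sum_ji_j<\sigma$, together with a uniformly random family of optional blocks. Let $f$ be its extension.

A coordinate line that meets $\{f=1\}$ does so in an interval $[0,\omega)$ with $1/8\le\omega\le1/2$. Using the weights $1/\omega$ and $-1/(1-\omega)$ as in Example \ref{shapes}, we get $\lambda^*(f)\le8d$ and $\TV(f)\le d$. In particular \eqref{source} holds, and $f_\nu=f$ for $\nu>8d$.

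Each optional block contains no sample with probability at least $1-\rho b^d\ge1/2$, and the data are then independent of its value. Hence every restoration method has expected error at least $cq^{d-1}b^d/n\ge cm^{-1/d}$ on the missing pixels, for some $f$ in this family. This holds for the mean absolute and the mean square error, with or without additive noise.
\end{example}

\section{Technical proofs}\label{S5}

This section proves Proposition \ref{ULLN} and Theorem \ref{univ}. A box is a product of integer intervals. We write $\bw_R$ for the mean of $\bw$ on $R$, and $\|\na\bw\|_{1,R}$ for the TV over the edges inside $R$. For a box $R$ with all sides comparable to $r$,
\begin{equation}\label{poinc}
\|\bw-\bw_R\|_{1,R}\le Cr\|\bw-\bw_R\|_{d/(d-1),R}\le Cr\|\na\bw\|_{1,R}.
\end{equation}
This is the Sobolev--Poincar\'e inequality in $BV$ \cite{AFP}, applied to the piecewise constant extension. Since $d\ge2$, it also holds on complete cubic annuli $B_{4r}(k)\setminus B_r(k)$. For indicators it gives the isoperimetric inequality
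\begin{equation}\label{iso}
\min\{|S\cap R|,|R\setminus S|\}^{1-1/d}\le C\|\na1_S\|_{1,R}.
\end{equation}

\subsection{Proof of Proposition \ref{ULLN}}\label{PfULLN}

We need one probabilistic lemma and one geometric lemma.

\begin{lemma}\label{boxes}
Let $a$ be any positive integer with $\rho(2a)^d\le1$, and let $\La_a$ be the set of samples within distance $a$ of another sample. For a box $R\subseteq\Om$, put
\[
Y_R(s)=|\{k\in\La\cap R:\bg[k]\le s\}|-\rho\sum_{k\in R}\PP\{\bg[k]\le s\}.
\]
With probability at least $1-n^{-2}$, all boxes satisfy
\begin{equation}\label{box1}
\sup_s|Y_R(s)|\le C\bigl(\sqrt{\rho|R|\ell}+\ell\bigr),\qquad |\La\cap R|\le C(\rho|R|+\ell),
\end{equation}
and all boxes with sides at least $a$ satisfy
\begin{equation}\label{box2}
|\La_a\cap R|\le C(\rho^2a^d|R|+\ell).
\end{equation}
\end{lemma}

\begin{proof}
Sample the points independently with probability $\rho$. The event $|\La|=m$ has probability at least $1/(n+1)$, since $m$ is the mode, and conditioning on it gives our model. There are at most $n^2$ boxes. So it suffices to treat one box under independent sampling, with failure probability $n^{-6}$.

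For fixed $s$, Bernstein's inequality gives the first bound in \eqref{box1} for $Y_R(s)$ and for its left limit, with failure probability $n^{-10}$. Apply this at $s=M$, and at the at most $n$ points where $\rho\sum_{k\in R}\PP\{\bg[k]\le s\}$ first reaches a positive integer. Both terms of $Y_R$ are monotone, so the bound extends to all $s$ with an additive loss of $1$. The case $s=M$ gives the second bound.

For \eqref{box2}, consider the $2^d$ tilings of $\Z^d$ by cubes of side $2a$ with offsets in $\{0,a\}^d$. Two points within distance $a$ share a tile in one of them. Let $X_T=|\La\cap T|$ for a tile $T$, and let $q=\rho(2a)^d$. Then $|\La_a\cap R|\le\sum X_T1_{X_T\ge2}$, where the sum is over the tiles meeting $R$. Moreover
\[
\EE\exp(X_T1_{X_T\ge2})\le1+\sum_{i\ge2}\frac{(eq)^i}{i!}\le\exp(16q^2).
\]
In each tiling the $X_T$ are independent, and at most $C|R|/a^d$ tiles meet $R$. The exponential Markov inequality, applied to each tiling, gives \eqref{box2}.
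\end{proof}

By \eqref{box1} and $\rho L^d\le2^d\ell$, we can fix $C_1$, depending only on $d$, so that \eqref{local} holds on the event of Lemma \ref{boxes}. The next lemma fixes $C_0$. After that, $c_0$ is chosen so that \eqref{scales} holds and $(2L+1)^d\le n/2$.

\begin{lemma}\label{density}
Let $C_0$ be sufficiently large. If $S$ is regular and $k$ is an endpoint of an edge of $\partial S$, then $B_{L+1}(k)$ contains at least $cL^{d-1}$ edges of $\partial S$.
\end{lemma}

\begin{proof}
Let $i\in S$, $A_r=S\cap B_r(i)$ and $V(r)=|A_r|$. A point outside $B_r(i)$ has at most one neighbor in it. So at most $V(r+1)-V(r)$ edges join $A_r$ to $S\setminus A_r$. For $r<L$, \eqref{iso} on $\Om$ and regularity give
\[
cV(r)^{1-1/d}\le P(A_r)\le P(S)-P(S\setminus A_r)+2\bigl(V(r+1)-V(r)\bigr)\le C_1\ell+2\bigl(V(r+1)-V(r)\bigr).
\]
The component of $i$ has more than $a$ points, so $V(a)>a\ge C_0\ell^2$. For large $C_0$ and $r\ge a$, the term $C_1\ell$ is thus at most half of the left side. Hence $V(r+1)\ge V(r)+cV(r)^{1-1/d}$, and so $V(r+1)^{1/d}\ge V(r)^{1/d}+c$ for $a\le r<L$. As $L\ge2a$, we get $V(L)\ge cL^d$.

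The complement of $S$ is also regular. Applying this bound at both ends of the edge shows that $S$ and its complement each have at least $cL^d$ points in $B_{L+1}(k)$. Now use \eqref{iso} in that box.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ULLN}]
We work on the event of Lemma \ref{boxes}, and it remains to prove \eqref{uniform}. Put $Z=S\sd G$ and $\Pi=P(S)+P(G)$.

Let $\mD_j$ be the partition of $\Om$ according to the value of $\lfloor2^jk/N\rfloor$. These partitions are nested, and the boxes of $\mD_j$ have sides $\lfloor r_j\rfloor$ or $\lceil r_j\rceil$, where $r_j=2^{-j}N$. Choose $J\le\ell$ with $L\le r_J<2L$, and call the members of $\mD_J$ cells. Each cell contains at most $C\ell$ samples. For a cell $Q$, let $Q^*$ be the box formed by $Q$ and the cells touching it. Call $Q$ \emph{mixed} if $Q^*$ contains an edge of $\partial S\cup\partial G$. By Lemma \ref{density} and bounded overlap, the number $X$ of mixed cells satisfies
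\begin{equation}\label{mixed}
X\le CL^{1-d}\Pi,\qquad\text{so that}\qquad \ell^2X\le C\delta\Pi .
\end{equation}

\emph{The first term of \eqref{uniform}.} We have $\psi_\tau'(t-g)=-2d+4d\int1_{g\le t-s}\,\pi_\tau(ds)$, where $\pi_\tau$ is the uniform distribution on $[-2d\tau,2d\tau]$, or the unit mass at $0$ if $\tau=0$. So \eqref{box1} gives, for all $\tau$ and $t$,
\begin{equation}\label{zQ}
|\bz(Q)|\le C(\rho r_j^d\ell)^{1/2},\qquad Q\in\mD_j,\quad 0\le j\le J .
\end{equation}
Let $\bw=1_S-1_G$. It is constant on each cell that is not mixed, and $\sum_{k\in Q}|\bz[k]|\le C\ell$ on every cell. So $\bz(S)-\bz(G)$ differs by at most $C\ell X$ from
\[
\sum_{Q\in\mD_J}\bz(Q)\bw_Q=\bz(\Om)\bw_\Om+\sum_{j=1}^J\sum_{Q\in\mD_j}\bz(Q)(\bw_Q-\bw_{\widehat Q}),
\]
where $\widehat Q$ is the parent of $Q$. The first term on the right is at most $C\sqrt{m\ell}\,|Z|/n\le C\gamma\rho|Z|$ in absolute value. By \eqref{poinc}, $\sum_{Q\in\mD_j}|\bw_Q-\bw_{\widehat Q}|\le Cr_j^{1-d}\Pi$. By \eqref{zQ} and $d\ge2$, level $j$ therefore contributes at most
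\[
C\sqrt{\rho\ell}\,r_j^{1-d/2}\,\Pi\le C\sqrt{\rho\ell}\,L^{1-d/2}\,\Pi\le C\ell L^{1-d}\Pi .
\]
The sum over $j\le J\le\ell$ is at most $C\delta\Pi$ by \eqref{scales}.

\emph{The second term of \eqref{uniform}.} A point within distance $a$ of $Z$ lies in a cell that is mixed or contained in $Z$. The mixed cells hold at most $C\ell X$ samples. So it suffices to count exceptional samples in cells contained in $Z$.

First consider $\La_a$. Group these cells into maximal boxes of $\bigcup_{j\le J}\mD_j$ contained in $Z$. If $Z\ne\Om$, the parent of each maximal box contains an edge of $\partial Z$, and hence a mixed cell. So there are at most $2^dJX$ maximal boxes. By \eqref{box2} and \eqref{scales}, they hold at most $C\gamma\rho|Z|+C\ell^2X$ points of $\La_a$. If $Z=\Om$, the same bound follows from \eqref{box2} and $\ell\le\gamma m$.

Next, a sample within distance $a$ of $\Z^d\setminus\Om$ lies in an end cell of a row of cells in some coordinate direction. If that cell is contained in $Z$, then either its row contains a mixed cell, or the whole row lies in $Z$. A row has at least $NL^{d-1}$ points. So there are at most $2d(X+|Z|/(NL^{d-1}))$ such end cells. By \eqref{scales}, they hold at most
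\[
C\ell X+C\rho(L/N)|Z|\le C\ell X+C\gamma\rho|Z|
\]
samples. Together with \eqref{mixed}, these bounds prove \eqref{uniform}.
\end{proof}

\subsection{Proof of Theorem \ref{univ}}\label{PfUniv}

Constants may now depend on $d$, $K$ and $\beta$. Write $\bu=\bu^\La$ and $V=\mJ(\bsf)$, which bounds both $\mJ(\bu)$ and $\min\mF$. We have $N^c\le b\le\sqrt N$ for large $N$. By \eqref{general}, $\mJ$ is comparable to the TV, and $c\le\cp[k]\le C$.

\emph{Upper bound.} Let $\bv$ minimize $\mF$. For $k\in\La$, let $\bw_k$ attain $\cp[k]$ if $B_b(k)$ contains no other sample, and let $\bw_k=1_{\{k\}}$ otherwise. Given $k\in\La$, the second case has probability at most $C\rho b^d\le C\rho^{1/2}$. The array $\bv+\sum_{k\in\La}(\bsf[k]-\bv[k])\bw_k$ is feasible, and $\rho\|\bsf-\bv\|_1\le CV$. Hence
\begin{equation}\label{upper}
\EE\,\mJ(\bu)\le\min\mF+C\rho^{1/2}V .
\end{equation}

\emph{A good event.} Let $\La^\circ$ consist of the samples at distance more than $3b$ from all other samples and from $\Z^d\setminus\Om$. Partition $\Om$ into a grid of cells with sides in $[L',2L']$, where $L'=\lceil(\ell^3/\rho)^{1/d}\rceil$. Apply Lemma \ref{boxes} with $a=3b$ and with the fixed array $\cp$ in place of $\bg$. On its event, each cell $Q$ has at most $C\ell^3$ samples, and at most $C\ell$ of them are outside $\La^\circ$. Integrating \eqref{box1} in $s$ then gives
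\begin{equation}\label{capsum}
\sum_{k\in\La^\circ\cap Q}\cp[k]\ge(1-C/\ell)\,\rho\sum_{k\in Q}\cp[k].
\end{equation}
Off this event we take $\bw^\La=\bu$. Since $\|\bu-\bsf\|_1\le n\|\na(\bu-\bsf)\|_1\le CnV$, this case contributes at most $CV/n$ to the expectation.

\emph{Removing the spikes.} On the good event we cut along annuli of small energy, as in \cite{AB}. For $k\in\La^\circ$, consider the annuli $B_{4s}(k)\setminus B_s(k)$ with $s$ a power of $4$ in $[\sqrt b,b/4]$. They are disjoint and there are at least $c\ell$ of them. So one of them, $T_k$, with $s=s_k$, satisfies
\[
\|\na\bu\|_{1,T_k}\le C\|\na\bu\|_{1,B_b(k)}/\ell .
\]
Let $\chi_k$ be a $(1/s_k)$-Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $B_{2s_k}(k)$ and to $0$ off $B_{3s_k}(k)$. Put
\[
\bz_k=\chi_k(\bu-\bu_{T_k}),\qquad \bw=\bw^\La=\bu-\sum_{k\in\La^\circ}\bz_k .
\]
The balls $B_b(k)$ are disjoint, so \eqref{poinc} gives $\|\bw-\bu\|_1\le CbV$.

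For large $N$ we have $s_k\ge2K$. A ball $B_K(i)$ that lies in no $T_k$ then either lies in some $B_{2s_k}(k)$ or misses every $B_{3s_k}(k)$. In both cases $\mJ_i(\bw)+\sum_k\mJ_i(\bz_k)=\mJ_i(\bu)$. If $B_K(i)\subseteq T_k$, the left side exceeds the right by at most $2\mJ_i(\bz_k)$. For each $k$, these excesses sum to at most $C\|\na\bz_k\|_{1,T_k}\le C\|\na\bu\|_{1,T_k}$, by \eqref{poinc}. Since $\bz_k$ is supported in $B_b(k)$ and $\bz_k[k]=\bsf[k]-\bu_{T_k}$, we obtain
\begin{equation}\label{surgery}
\mJ(\bw)+\sum_{k\in\La^\circ}\cp[k]\,|\bsf[k]-\bu_{T_k}|\le\mJ(\bu)+CV/\ell .
\end{equation}

\emph{Averaging.} For $k\in\La^\circ\cap Q$ we have $T_k\subseteq Q^*$. H\"older's inequality and \eqref{poinc} give $|\bu_{T_k}-\bu_Q|\le Cb^{-1/2}\|\na\bu\|_{1,Q^*}$. Let $Y=\sum_Q\sum_{k\in\La\cap Q}|\bsf[k]-\bsf_Q|$, so that $\EE Y\le C\rho L'V$. By \eqref{capsum}, the sum in \eqref{surgery} is at least
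\[
(1-C/\ell)\,\rho\sum_Q|\bsf_Q-\bu_Q|\sum_{k\in Q}\cp[k]\ -\ CY-C\ell^3b^{-1/2}V .
\]
Replacing $\bsf_Q-\bu_Q$ by $\bsf[k]-\bw[k]$ costs at most $C\rho L'V$, by \eqref{poinc} and $b\le L'$. Both $\rho L'$ and $\ell^3b^{-1/2}$ are $O(1/\ell)$. Hence, on the good event,
\[
(1-C/\ell)\,\mF(\bw)\le\mJ(\bu)+CY+CV/\ell,\qquad \rho\|\bw-\bu\|_1\le CV/\ell .
\]
Taking expectations, and using \eqref{upper} and $\min\mF\le V$, completes the proof.\qed

\section{Conclusion}\label{S6}

At low sampling density, TV interpolation of random samples is TV-$L_1$ denoising with parameter $2d\rho$, decorated with spikes. This gives two-sided error bounds for each image and the exact sampling threshold, and it explains why interpolation can remove noise with median zero. Several questions remain open. For fixed $\rho$ the spikes interact, and our results for noisy data do not apply. The powers of $\ln n$ have not been optimized. For the regularizers of Theorem \ref{univ} we have proved only a relative remainder $1/\ln n$, in the noise-free case, and we do not know whether the remainder of Theorem \ref{disc} holds for them.

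\end{document}
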